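\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Tlin}{T^{*}_{\mathrm{lin}}}

\begin{document}
\title{Online Coded Caching with Shared Caches: The Asymptotically Optimal Long-Run Delivery Time with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online coded caching, the popular files change over time and the caches can be refilled only from the broadcast. The least long-run average delivery time has been known only up to constants, and the known exact results concern one time slot with given cache contents. We determine the long-run optimum asymptotically, over all policies with uncoded prefetching. First, we take a fixed number of symmetric shared caches with many users each, and any popularity dynamics that satisfies a law of large numbers, an exchangeability condition and a tail condition. The optimum is then the value of a control problem for a single file, in which raising the number of copies from $s$ to $b$ costs $1-s/b$. For the Markov popularity model with a constant fraction of the files replaced in each slot, we solve this problem by a rule that evicts copies on timers. When the number of copies per file is large, but small compared with the number of caches, we find the leading term of the traffic beyond the unavoidable first requests. No linear coding of the caches improves this term, while least recently sent (LRS) caching exceeds it by a logarithmic factor. When at most one file is replaced per slot, we give bounds for every user-to-cache association profile. For dedicated caches of size $M$, $N$ popular files, arrival probability $p$ and fixed $M/N$, they show that the optimum tends to $N/M-1+p$ as the number of users grows, and that LRS attains this limit.
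\end{abstract}

\section{Introduction}

Coded caching uses memories near the users to make one broadcast serve several different requests \cite{mn1,mn2}. In its usual form the memories are filled free of charge in a \textit{placement phase}, and only the \textit{delivery phase} is counted. For a fixed library and uncoded prefetching, the optimal delivery time is known for dedicated caches \cite{wtp,yma} and, with distinct demands, for caches shared by many users \cite{pue}.

Pedarsani, Maddah-Ali and Niesen \cite{pmn} removed the placement phase. In their \textit{online} model the popular files change over time, and a cache can acquire content only by listening to the shared link. Each transmission therefore serves the present requests and also limits what can be cached for future ones. The figure of merit is the long-run average delivery time. For dedicated caches they placed its optimum between $R/12$ and $2R+6$, where $R$ is the offline delivery time of \cite{mn2}.

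This paper determines the long-run optimum under uncoded prefetching, up to terms of lower order for many users. The optimization covers delivery, cache updates and eviction together.

\subsection{Related Work}
The coded LRS algorithm was proposed in \cite{pmn}, where the bounds were proved for a variant with random eviction. A model with random access is studied in \cite{yan}. The closest work is that of Peter and Rajan \cite{pr}, who extended coded LRS to shared caches (see also \cite{kbr}). They proved that its transmission in a slot is the shortest possible for the cache contents produced by LRS. That leaves open whether those are the right contents to hold.

We use several known tools. Our one-slot bound for uncoded caches is the acyclic index coding bound averaged over orderings, as in \cite{wtp,yma,pue} and, for general data exchange, in \cite{knl}. Our delivery uses the partial-clique codes of \cite{bk}. Decoupling the files by a price on memory follows \cite{whittle}. Timer policies for renewal requests appear in \cite{frp,ped}, without coded multicasting. Square-root memory allocation for a static library appears in \cite{hkd}. The converse for linear caches uses a filtration of Harder--Narasimhan type \cite{hn} and a linear version of the Gray--Wyner trade-off \cite{gw}. The properties that we need from these two are proved below.

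\subsection{Contributions}
\begin{itemize}
\item For symmetric shared caches with many users and any regular request process, the optimal long-run delivery time with uncoded prefetching is found to first order. (Theorem~\ref{t1}, Sections~\ref{s:scheme} and~\ref{s:conv}).
\item For the Markov model with fast replacement and a uniform profile, this optimum is reduced to a fixed point in $\Lambda+1$ variables, where $\Lambda$ is the number of caches. An optimal eviction rule is given. (Theorem~\ref{t2}, Section~\ref{s:timers}).
\item In the same model, with many copies per file and many more caches, the leading term of the traffic beyond first requests is found for uncoded prefetching and for all linear policies. LRS loses a logarithmic factor on this traffic. (Theorem~\ref{t3}, Section~\ref{s:lin}).
\item For slow replacement, uncoded prefetching and any profile, online operation is shown to cost $p$ files per slot more than offline operation, up to an explicit error. (Theorem~\ref{t4}, Section~\ref{s:slow}).
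\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $y^+=\max(y,0)$, and $\one\{\cdot\}$ is an indicator. We take $\binom nk=0$ for $k>n$. For subspaces, $\dim(E\mid Y)=\dim(E+Y)-\dim Y$. For sets $S\subseteq B$, let
\[
c(S,B)=1-|S|/|B|,\qquad c(\emptyset,\emptyset)=0.
\]

\subsection{Paper Outline}
Sections~\ref{s:model} and~\ref{s:prelim} contain the model and preliminaries. Section~\ref{s:main} states the results, and Sections~\ref{s:scheme}--\ref{s:slow} prove them. Section~\ref{s:ex} gives two examples.

\section{System Model}\label{s:model}
A server is connected by an error-free broadcast link to $\Lambda$ helper nodes and their users. Files are independent and consist of $F$ uniform bits. Each helper has a cache of $MF$ bits, initially empty. A file is unknown to the system until it is first requested. Each slot $t=1,2,\ldots$ has three phases.

\noindent\textit{a) Request phase:} The users of helper $\lambda$ request a set $D_\lambda(t)$ of files. The requests made so far, together with independent common randomness, form the \textit{history}, which all parties know.

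\noindent\textit{b) Delivery phase:} The server broadcasts $T_tF$ bits computed from the history and the files requested so far. The history determines $T_t$. The files in $D_\lambda(t)$ must be recoverable without error from this message, the history and cache $\lambda$.

\noindent\textit{c) Cache update phase:} Each helper computes its next cache contents from the same information.

A policy has \textit{uncoded prefetching} if each cache holds file bits whose positions are determined by the history. Its messages may be arbitrary functions. A policy is \textit{linear} if, given the history, its messages and cache contents are $\mathbb F_2$-linear functions of the files. Linear caches may code across files.

\noindent\textit{Performance measure:} The long-run delivery time of a policy is
\[
\bar T=\limsup_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}\E T_t .
\]
Let $T^*$ be its infimum over all $F$ and all policies with uncoded prefetching. Let $\Tlin$ be its infimum over all $F$ and all linear policies.

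\subsection{The Markov Model}
There are $N$ popular files. In each slot, $K\le N$ users request distinct popular files chosen uniformly at random. Between slots, either $\lfloor p\rfloor$ or $\lceil p\rceil$ uniformly chosen popular files are replaced by new ones, the mean number being $p$. All these choices are independent, and departures are not announced.

The association profile is $\mathcal L_1\ge\cdots\ge\mathcal L_\Lambda$, with sum $K$. The association is oblivious of the caches: in each slot the loads $\mathcal L_i$ are assigned to the helpers by a fresh uniform permutation. This is immaterial for the \textit{uniform} profile $\mathcal L_i=K/\Lambda$. The model of \cite{pmn} has $p\le1$ and one user per helper.

Put $\kappa=K/N$, $\varepsilon=p/N$ and $z=(1-\kappa)(1-\varepsilon)$. After a request for a file, the next one comes $a\ge1$ slots later with probability $f(a)$, where
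\begin{equation}\label{e:f}
f(a)=\kappa(1-\varepsilon)z^{a-1},\qquad \rho=\sum_{a\ge1}f(a),\qquad
\sigma(a)=1-\sum_{i<a}f(i)=1-\rho+\rho z^{a-1}.
\end{equation}
The expected fraction $\xi_t$ of popular files not requested before slot $t$ satisfies $\xi_{t+1}=\varepsilon+z\xi_t$, so it tends to $1-\rho$. The mean number of first requests per slot therefore tends to
\[
\nu=K(1-\rho)=\frac{pK}{K+p-pK/N}.
\]

\subsection{Regular Request Processes}
Consider a file first requested in slot $t$. It has \textit{age} $j$ in slot $t+j$. Its \textit{trace} is $(A_0,A_1,\ldots)$, where $A_j$ is the set of helpers that request it at age $j$. Let $n_t(h)$ be the number of files first requested in slot $t$ whose trace begins with the finite sequence $h$.

Let $P$ be a law on traces that is invariant under permutations of $[\Lambda]$. A family of request processes, indexed by a scale $n\to\infty$, is \textit{regular with law $P$} if the following hold.
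\begin{itemize}
\item[(R1)] At most $c_0n$ files are first requested in any slot, and $\limsup_{t}\E|n_t(h)-nP(h)|=o(n)$ for every $h$.
\item[(R2)] Given all past requests, two files with the same age and the same trace so far have the same conditional law for the next entry of their traces.
\item[(R3)] In any slot, the expected number of requested files of age above $H$ is at most $n\eta_H$, where $\eta_H\to0$ as $H\to\infty$.
\end{itemize}
Here $c_0$ and $\eta_H$ do not depend on $n$. Conditions (R1) and (R3) give $\sum_{j>H}P(A_j\ne\emptyset)\le\eta_H$.

For example, let $n$ files appear in each slot, with independent traces drawn from any symmetric $P$ that has a finite expected number of requests. This allows unequal and unknown popularities, arbitrary life cycles, and several helpers requesting one file at once. The Markov model is another example.

\begin{lem}\label{l:reg}
For a uniform profile and fixed $\Lambda$ and $\kappa,\varepsilon\in(0,1)$, the Markov model is regular with $n=\nu$. Under its law $P$, the gaps between requests are independent with the defective law $f$, and each request is made at an independent uniform helper.
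\end{lem}
The proof is in the Appendix.

\section{Preliminaries}\label{s:prelim}
\subsection{The Index Coding Bound for One Slot}
Fix a policy with uncoded prefetching, a slot $t$ and the history. For each bit, let $S$ be the set of helpers that store it at the start of the slot. Let $B$ consist of $S$, the helpers that request its file, and the helpers that store it after the update.

\begin{lem}\label{l:acyc}
For any ordering of the helpers, $T_tF$ is at least the number of bits for which the first helper of $B$ lies outside $S$. Consequently $T_tF\ge\sum_{\mathrm{bits}}c(S,B)$.
\end{lem}
\begin{proof}
Let $I_\lambda$ be the set of counted bits for which the first helper of $B$ is $\lambda$. Fix the values of all uncounted bits. Any counted bit stored at $\lambda$ belongs to $I_{\lambda'}$ for an earlier helper $\lambda'$. Hence the earlier sets determine cache $\lambda$. This cache and the message determine the requests and the next cache of $\lambda$, which together contain $I_\lambda$. By induction, the message determines all counted bits. Under a uniform ordering, a bit is counted with probability $c(S,B)$.
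\end{proof}

\subsection{The Offline Scheme and LRS Policies}
For integers $0\le s\le\Lambda$, let
\[
\Toff(s)=\sum_{i=1}^{\Lambda}\mathcal L_i\frac{\binom{\Lambda-i}{s}}{\binom{\Lambda}{s}}
=\sum_{i=1}^{\Lambda}\mathcal L_i\frac{\binom{\Lambda-s}{i}}{\binom{\Lambda}{i}}.
\]
Interpolate linearly, and put $\Toff(s)=0$ for $s>\Lambda$. The second form shows that $\Toff$ is convex and nonincreasing. The linear scheme of \cite{pue} stores a fraction $s/\Lambda$ of each file, uncoded, at each helper. It serves any demand with profile $\mathcal L$ in time $\Toff(s)$. For a static library with $N\ge K$, uncoded prefetching and oblivious association, $\Toff(\Lambda M/N)$ is the optimal worst-case delivery time \cite{pue}.

An \textit{LRS policy} keeps a list of the $N'$ most recently requested files, with ties broken by a fixed order as in \cite{pr}. Each helper stores at most $MF/N'$ uncoded bits of each listed file and nothing else. We allow any $N'$, any choice of these bits and any delivery scheme.

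\section{Main Results}\label{s:main}
Consider one file whose trace has law $P$. A \textit{rule} starts with $S_0=\emptyset$. After seeing $A_0,\ldots,A_j$, it chooses, possibly at random, sets
\[
B_j\supseteq S_j\cup A_j,\qquad S_{j+1}\subseteq B_j .
\]
Thus $S_j$ holds the file before delivery at age $j$, and $B_j$ knows it afterwards. The \textit{cost} and \textit{occupancy} of the rule are
\[
C=\E\sum_{j\ge0}c(S_j,B_j),\qquad U=\E\sum_{j\ge1}|S_j| .
\]
Define $r(\mu)=\inf\{C:U\le\mu\}$ and $g(x)=\inf(C+xU)$. Since rules can be mixed, $r$ is convex. It is also finite and nonincreasing, so for $\mu>0$ it is continuous and
\begin{equation}\label{e:dual}
r(\mu)=\sup_{x>0}\,[g(x)-x\mu].
\end{equation}

\begin{thm}\label{t1}
Fix $\Lambda$ and a regular family of request processes with law $P$. If $\Lambda M/n\to\mu\in(0,\infty)$, the optimal long-run delivery time with uncoded prefetching satisfies
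\[
\lim_{n\to\infty}T^*/n=r(\mu).
\]
The limit is approached by linear policies that store whole files.
\end{thm}

For the Markov model, the single-file problem can be solved.

\begin{thm}\label{t2}
In the Markov model with a uniform profile, fix $\Lambda$ and $\kappa,\varepsilon\in(0,1)$. For $x>0$, the equations
\begin{align}
V(s)&=\sum_{a\ge1}\ \min_{0\le i\le s}\big[f(a)Q(i)+x\sigma(a)\,i\big],\label{e:V}\\
Q(s)&=\frac s\Lambda V(s)+\Big(1-\frac s\Lambda\Big)\min_{s<b\le\Lambda}\Big[1-\frac sb+V(b)\Big],\label{e:Q}
\end{align}
for $s=0,\ldots,\Lambda$, with $Q(\Lambda)=V(\Lambda)$, have a unique solution $(V_x,Q_x)$. If $K\to\infty$ and $\Lambda M/\nu\to\mu\in(0,\infty)$, then
\[
\lim T^*/\nu=\sup_{x>0}\,[Q_x(0)-x\mu].
\]
This value is approached by mixing at most two of the following \emph{timer rules}, one for each price $x$.
\begin{itemize}
\item If the requesting helper holds the file, add no copy. Otherwise raise the number of copies from $s$ to a minimizer $b$ in \eqref{e:Q}, including a copy at that helper.
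\item If $b$ copies existed after the last request, then for the $a$-th slot after it keep the smallest number $i\le b$ of them that minimizes $f(a)Q_x(i)+x\sigma(a)i$.
\end{itemize}
\end{thm}

First requests cost $\nu$ per slot under every policy, so caching acts only on $\bar T-\nu$. The next theorem gives the leading term of this quantity and allows coded caches. Define
\begin{equation}\label{e:gamma}
\Delta_a=\frac{f(a)}{\sigma(a)\sigma(a+1)},\qquad
w_a=\frac{\sigma(a)^2}{f(a)}+\sum_{i<a}\sigma(i),\qquad
\gamma=\Big(\sum_{a\ge1}\Delta_a\sqrt{w_a}\Big)^2 .
\end{equation}
The terms of the last series are $O(z^{a/2})$.

\begin{thm}\label{t3}
In the setting of Theorem~\ref{t2}, first let $K\to\infty$, and then let $\mu\to\infty$ with $\Lambda/\mu\to\infty$. Then
\[
\frac{T^*}{\nu}=1+\frac{\gamma+o(1)}{\mu},\qquad
\frac{\Tlin}{\nu}=1+\frac{\gamma+o(1)}{\mu}.
\]
In the same limit, every LRS policy has $\bar T/\nu\ge1+c_1(\ln\mu)/\mu$, where $c_1>0$ depends only on $\kappa$ and $\varepsilon$.
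\end{thm}
The statement about $\Tlin$ holds for both the lower and the upper limit in $K$. In Theorems~\ref{t2} and~\ref{t3}, $p$ grows with $K$. The last theorem covers the range $p\le1$ of \cite{pmn}, with no limit taken.

\begin{thm}\label{t4}
In the Markov model, let $p\le1$, $N\ge K\ge2$ and $M\le N$, with any profile. Put $m=\Lambda M/N$. For every integer $d\ge0$,
\begin{equation}\label{e:slow}
\nu+\rho\,\Toff\Big(\frac m\rho\Big)\le T^*\le
\nu+\Toff\Big(\frac{mN}{N+d}\Big)+K\Big(\frac{p}{p+\kappa}\Big)^{d+1},
\end{equation}
and the upper bound is achieved by linear LRS policies. Consequently
\begin{equation}\label{e:slow2}
\big|T^*-p-\Toff(m)\big|\le\frac{1+2\log_2K}{K}\,\big(\Toff(m)+\mathcal L_1\big).
\end{equation}
If the profile is uniform and $N\ge2K$, then also
\begin{equation}\label{e:slowlin}
\Tlin\ge\nu+\frac{\rho^2K}{m+2}-\frac K\Lambda .
\end{equation}
\end{thm}

\begin{cor}
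For dedicated caches, fix $p\le1$ and $M/N\in(0,1]$. As $K\to\infty$, $T^*\to N/M-1+p$, and LRS attains this limit. If $N\ge2K$, then $\Tlin$ has the same limit.
\end{cor}
\begin{proof}
Here $\mathcal L_1=1$ and $\Toff(s)=(K-s)/(s+1)$ at integers. Apply Theorem~\ref{t4}.
\end{proof}

\section{Online Coded Caching Scheme}\label{s:scheme}
We prove the achievability part of Theorem~\ref{t1}.

\subsection{Cache Update Phase}
Fix $\delta>0$ and $H$. By continuity of $r$, some rule has $U<\mu$ and $C\le r(\mu)+\delta$. Apply it after a uniformly random relabelling of the helpers. Since $P$ is symmetric, this preserves $C$ and $U$ and makes the law of $(S_j,B_j)$ symmetric.

Run an independent copy of this rule for each file, up to age $H$. The helpers in $S_j$ store the whole file. Older files are not stored.

\subsection{Delivery Phase}
Regard a file as an element of $\mathbb F_{2^F}$, where $2^F>c_0(H+1)n$. Give the files $W$ of age at most $H$ distinct nonzero labels $\alpha_W$ in this field.

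\begin{algorithm}[h]
\caption{Delivery in one slot}
\begin{algorithmic}[1]
\For{each nonempty $B\subseteq[\Lambda]$}
\State Let $\mathcal F_B$ be the set of files of age $j\le H$ with $B_j=B$.
\State Let $\ell_B$ be the largest number of files of $\mathcal F_B$ missing at one helper of $B$.
\State Transmit $\sum_{W\in\mathcal F_B}\alpha_W^{\,i}W$ for $0\le i<\ell_B$.
\EndFor
\State Transmit uncoded every requested file of age above $H$.
\end{algorithmic}
\end{algorithm}

If the prescribed update would overflow some cache, all caches are emptied. In the next slot the server then replaces lines 1--5 by an uncoded transmission of all files of age at most $H$. The rules continue to run unchanged.

\subsection{Decoding Procedure}
A helper in $B$ subtracts the files that it holds. It is left with $\ell_B$ Vandermonde equations in at most $\ell_B$ unknowns, so it recovers all of $\mathcal F_B$. Since $A_j\cup S_{j+1}\subseteq B_j$, this serves the requests and permits the update.

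\subsection{Delivery Time Calculation}
Given the requests, the rules of different files are independent. By (R1) and Chebyshev's inequality, for large $t$ the number of files of $\mathcal F_B$ missing at $\lambda\in B$ is
\[
n\sum_{j\le H}\Pr(B_j=B,\ \lambda\notin S_j)+o(n),
\]
where the error is measured in mean absolute value. By symmetry the sum is the same for all $\lambda\in B$. It therefore equals its average over $B$, which is $\sum_{j\le H}\E[c(S_j,B_j)\one\{B_j=B\}]$. Hence $\E\sum_B\ell_B\le nC+o(n)$.

In the same way, each helper is asked to store at most $nU/\Lambda+o(n)$ files. Since $U<\mu$, an overflow has probability $o(1)$, and it costs $O(n)$. Line 6 costs at most $n\eta_H$ on average. Thus $\bar T\le n(r(\mu)+\delta+\eta_H)+o(n)$. Let $\delta\to0$ and $H\to\infty$.

\section{Converse}\label{s:conv}
A policy may split files and may base its decisions about one file on all the others. The next lemma shows that each bit nevertheless behaves as if it followed a single-file rule.

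\begin{lem}\label{l:transfer}
Consider a regular family, and fix $H$ and a finite set of decisions. Suppose that each bit receives a decision $d_j$ at each age $j\le H$, determined by the history up to that slot. For a record $e=(A_0,d_0,\ldots,A_H,d_H)$, let $Fq(e)$ be the expected number of bits with record $e$ in the files first requested in slot $t$.

For all large $t$ there is a randomized way of choosing $d_j$ from $(A_0,d_0,\ldots,A_j)$ such that, when the trace has law $P$, $q(e)=n\Pr(e)+o(n)$ for all $e$. The error is uniform over the policy. After a partial record that occurs in the system, only decisions that follow it in the system are chosen. After any other partial record the choice is arbitrary.
\end{lem}
\begin{proof}
Define $q$ also on partial records. After a partial record $e'$ that ends with $A_j$ and has $q(e')>0$, choose $d_j$ with probability $q(e',d_j)/q(e')$.

Now let $e$ end with $d_j$, and let $h$ be its trace. By (R2), all files with trace $h$ have the same conditional probability $\pi(A)$ of next entry $A$, given the history. Hence $n_t(h)\pi(A)$ is the conditional mean of $n_t(h,A)$. At most $Fn_t(h)$ bits have record $e$, and the history determines which they are. So
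\[
|q(e,A)-q(e)P(A\mid h)|\le\E\big[n_t(h)\,|\pi(A)-P(A\mid h)|\big]
\le\E\big|n_t(h,A)-n_t(h)P(A\mid h)\big|=o(n)
\]
by (R1). If $P(h)=0$, this holds for any choice of $P(\cdot\mid h)$. Also $q(A_0)=nP(A_0)+o(n)$. Induction on the length of the record completes the proof.
\end{proof}

Fix a policy with uncoded prefetching and a price $x>0$. Apply Lemma~\ref{l:transfer} with $d_j=(B_j,S_{j+1})$, using the sets of Lemma~\ref{l:acyc}. This gives a valid rule up to age $H$. Let it store nothing afterwards, which adds at most $\eta_H$ to its cost. By the definition of $g$, the bits of the files first requested in slot $t$ satisfy
\[
\frac1F\,\E\sum_{\mathrm{bits}}\sum_{j=0}^H\big[c(S_j,B_j)+x|S_j|\big]\ge n\big(g(x)-\eta_H\big)-o(n).
\]
Sum over $t$ and group the terms by the slot in which they occur. By Lemma~\ref{l:acyc} and the cache size, slot $t$ contributes at most $\E T_t+x\Lambda M$. Thus
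\[
\bar T+x\Lambda M\ge n\big(g(x)-\eta_H\big)-o(n).
\]
Let $n\to\infty$ and then $H\to\infty$. By \eqref{e:dual}, $\liminf T^*/n\ge r(\mu)$. This proves Theorem~\ref{t1}.

\section{Optimal Eviction in the Markov Model}\label{s:timers}
By Lemma~\ref{l:reg} and Theorem~\ref{t1}, the formula in Theorem~\ref{t2} follows once we show $g(x)=Q_x(0)$.

\subsection{The Fixed Point}
The $a$-th term of \eqref{e:V} lies between $f(a)\min Q$ and $f(a)Q(0)$. Substituting \eqref{e:V} into \eqref{e:Q} gives a contraction of modulus $\rho<1$ in the maximum norm. So the solution exists and is unique. For $a\ge0$ put
\[
v_a(s)=\frac1{\sigma(a+1)}\sum_{k>a}\ \min_{i\le s}\big[f(k)Q(i)+x\sigma(k)i\big].
\]
Then $v_0=V$, and each $v_a$ is nonincreasing.

Call a function $u$ \textit{stable} if $u(s)\le1-s/b+u(b)$ whenever $s<b$. Suppose that $Q$ is stable. Replacing a minimizer $i\in(s,b]$ by $s$ raises the $k$-th term by at most $f(k)(1-s/b)$. Since $\sum_{k>a}f(k)\le\sigma(a+1)$, every $v_a$ is stable.

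Next let $V^+(s)$ be the minimum in \eqref{e:Q}. For $s<b$ we have
\[
V(s)\le1-\tfrac sb+V(b),\qquad V^+(s)\le1-\tfrac sb+V(b),\qquad V^+(s)\le1-\tfrac sb+V^+(b).
\]
The last inequality is needed only for $b<\Lambda$. It follows from $1-s/b'\le(1-s/b)+(1-b/b')$ for $b'>b$. Adding the three with weights $s/\Lambda$, $(b-s)/\Lambda$ and $1-b/\Lambda$ shows that the right side of \eqref{e:Q} is stable. Iterating from $Q=0$, we find that $Q_x$ and its functions $v_a$ are stable.

\subsection{Optimality of the Timer Rule}
Take any rule. At age $j$, let $a\ge0$ be the number of slots since the latest request, and put $b=|B_j|$, $s=|S_{j+1}|$ and $G_j=v_a(b)$.

With probability $f(a+1)/\sigma(a+1)$ the next slot brings a request, at a uniform helper. In that case \eqref{e:Q} and the stability of $V$ show that $c(S_{j+1},B_{j+1})+G_{j+1}$ has mean at least $Q(s)$. Otherwise it is at least $v_{a+1}(s)\ge v_{a+1}(b)$, by stability. Therefore
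\[
\E\big[xs+c(S_{j+1},B_{j+1})+G_{j+1}\,\big|\,\text{past}\big]
\ge\frac{x\sigma(a+1)s+f(a+1)Q(s)+\sigma(a+2)v_{a+1}(b)}{\sigma(a+1)}\ge G_j .
\]
Also $c(\emptyset,B_0)+G_0\ge Q(0)$. Moreover $\E|G_j|\to0$, since it is at most $\max|Q|$ times the probability of a request after age $j$. Summing over $j$ gives $C+xU\ge Q(0)$.

By \eqref{e:f}, $\sigma(a)/f(a)$ increases to infinity. Hence the smallest minimizer of $Q(i)+xi\,\sigma(a)/f(a)$ over $i\le b$ is nonincreasing in $a$. So the timer rule only evicts between requests, and it has $v_{a+1}(s)=v_{a+1}(b)$. It meets every inequality above with equality. Thus $g(x)=Q_x(0)$.

The timer rule at price $x$ has cost $C_x\le r(\mu)+x(\mu-U_x)$ by \eqref{e:dual}, and its occupancy $U_x$ tends to zero as $x\to\infty$. If $U_x\le\mu$ for all $x$, let $x\to0$. Otherwise there are arbitrarily close prices $x_1,x_2$ with $U_{x_1}>\mu\ge U_{x_2}$. The mixture of their rules with occupancy $\mu$ has cost at most $r(\mu)+|x_2-x_1|\mu$. This proves Theorem~\ref{t2}.

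\section{Many Copies per File and Linear Caches}\label{s:lin}
This section proves Theorem~\ref{t3}.

\subsection{Achievability}
Consider one copy that is stored from the first request until a stopping time and is never restored. Let $R$ be the expected number of later requests made while it is stored, and $U$ the expected number of slots for which it is stored. If the copy is dropped after $a$ consecutive slots without a request, these equal
\[
R_a=\frac1{\sigma(a+1)}-1,\qquad U_a=\frac{\sum_{i\le a}\sigma(i)}{\sigma(a+1)} .
\]
By \eqref{e:gamma}, $R_a-R_{a-1}=\Delta_a$ and $U_a-U_{a-1}=\Delta_aw_a$. Also
\[
w_{a+1}-w_a=\sigma(a+1)\Big[\frac{\sigma(a+1)}{f(a+1)}-\frac{\sigma(a)}{f(a)}\Big]>0 .
\]
For $j\ge1$, let $a_j$ be the largest distance from an age $1\le i\le j$ back to the last request before age $i$. The copy just described is present at age $j$ exactly when $a_j\le a$.

Take $B_0=[\Lambda]$ and $B_j=S_j\cup A_j$ for $j\ge1$. Take nested sets $S_j$ of size $\lfloor\mu/\sqrt{\gamma w_{a_j}}\rfloor$, which is possible once $\Lambda/\mu$ is large. A repeat request costs at most $1/(|S_j|+1)$. This rule has occupancy at most $\sum_a\Delta_aw_a\,\mu/\sqrt{\gamma w_a}=\mu$, and so
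\begin{equation}\label{e:up}
r(\mu)\le1+\sum_a\Delta_a\sqrt{\gamma w_a}/\mu=1+\gamma/\mu .
\end{equation}
By Theorem~\ref{t1}, $\limsup\Tlin/\nu\le r(\mu)=\lim T^*/\nu$. It is therefore enough to prove the matching lower bound for linear policies. We need the following fact, where $R_\infty=\sum_a\Delta_a$.

\begin{lem}\label{l:stop}
For any stopping time and $u,x>0$, we have $u^{-2}(R_\infty-R)+xU\ge\sum_a\Delta_a\min(u^{-2},xw_a)$.
\end{lem}
\begin{proof}
Let $\theta=xu^2$, and let $v\le R_\infty$ be the supremum of $R-\theta U$. Condition on how long the copy would wait for the first repeat request. By the renewal property,
\[
v\le\max_{a\ge0}\sum_{i\le a}[f(i)(1+v)-\theta\sigma(i)].
\]
The terms are eventually negative, so the maximum occurs at a finite $a$. Solving for $v$ gives $v\le R_a-\theta U_a\le\sum_i\Delta_i(1-\theta w_i)^+$. This rearranges to the claim.
\end{proof}

\subsection{Counting Copies in Linear Caches}
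We identify a linear cache with the space $Z_\lambda$ of linear forms in the file bits that it determines. Order the bits so that files first requested later are more significant. The \textit{leading bit} of a nonzero form is the most significant bit that it involves. A subspace has as many leading bits as its dimension.

For a subspace $Y$ and $\theta>0$, put
\[
\delta(Y)=\sum_\lambda\dim(Z_\lambda\cap Y),\qquad \phi_\theta(Y)=\delta(Y)-\theta\dim Y .
\]
The function $\delta$ is supermodular: $\delta(Y+Y')+\delta(Y\cap Y')\ge\delta(Y)+\delta(Y')$. So is $\phi_\theta$, which therefore has a largest maximizer $Y_\theta$. Define the \textit{level} $s(b)$ of a bit $b$ as the supremum of the $\theta$ for which $b$ is a leading bit of $Y_\theta$, or zero if there is none. For uncoded caches, it is the number of copies of $b$.

\begin{lem}\label{l:sub}
The spaces $Y_\theta$ decrease with $\theta$, and the following hold.
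\begin{itemize}
\item[(a)] $\sum_bs(b)=\sum_\lambda\dim Z_\lambda$. No level decreases when the $Z_\lambda$ are enlarged.
\item[(b)] If one $Z_\lambda$ is changed arbitrarily, the new space at parameter $\theta+1$ lies in $Y_\theta$.
\item[(c)] Replacing every $Z_\lambda$ by $Z_\lambda+X$ raises $\sum_b\min(s(b),\theta)$ by at most $\theta\dim X$.
\item[(d)] For every subspace $X$, $\int_0^\infty[\delta(X+Y_\theta)-\delta(Y_\theta)]\,\theta^{-2}d\theta\le\dim X$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\phi,\phi'$ be two functions of the above form, with largest maximizers $Y,Y'$. Suppose that $\phi'-\phi$ is nondecreasing under inclusion. Then
\[
\phi'(Y+Y')-\phi'(Y')\ge\phi(Y+Y')-\phi(Y')\ge\phi(Y)-\phi(Y\cap Y')\ge0,
\]
so $Y\subseteq Y'$. The following functions of $Y$ are nondecreasing: $\dim Y$; the difference $\dim(Z'\cap Y)-\dim(Z\cap Y)$ when $Z\subseteq Z'$; and $\dim Y-\dim(Z'\cap Y)+\dim(Z\cap Y)$ for any $Z,Z'$. They give, in turn, monotonicity in $\theta$, the monotonicity in (a), and (b).

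The function $\max_Y\phi_\theta(Y)$ is piecewise linear in $\theta$ with slope $-\dim Y_\theta$, and it vanishes for $\theta>\Lambda$. So it equals $\sum_b(s(b)-\theta)^+$. Letting $\theta\to0$ gives the identity in (a). Subtracting gives
\[
\sum_b\min(s(b),\theta)=\min_Y\Big[\theta\dim Y+\sum_\lambda\dim(Z_\lambda\mid Y)\Big].
\]
Using $Y+X$ in the new minimum proves (c).

For (d), let $0=Y^0\subset\cdots\subset Y^k$ be the values of $Y_\theta$, with the change from $Y^{i-1}$ to $Y^i$ at $\theta_i$, where $\theta_1>\cdots>\theta_k$. By continuity, $Y^{i-1}$ maximizes $\phi_{\theta_i}$. Put
\[
J_i=\delta(X+Y^i)-\delta(Y^i),\qquad x_i=\dim(X\cap Y^i)-\dim(X\cap Y^{i-1}).
\]
The space $Y=(X+Y^{i-1})\cap Y^i$ has dimension $\dim Y^{i-1}+x_i$. Supermodularity, applied to $X+Y^{i-1}$ and $Y^i$, gives
\[
J_{i-1}-J_i\le\delta(Y)-\delta(Y^{i-1})\le\theta_ix_i .
\]
Since $Y^k$ contains every $Z_\lambda$, we have $J_k=0$. So the bracket in (d) is at most $\sum_{i:\theta_i\le\theta}\theta_ix_i$, and the integral is at most $\sum_ix_i\le\dim X$.
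\end{proof}

\subsection{Two Bounds for One Slot}
Fix a linear policy and a slot. Call a file or bit \textit{old} if it was requested in an earlier slot. Let $X$ be the space of the message, and let $X^o$ be its subspace of forms in old bits only. The caches involve only old bits, and the new files must be decoded. Hence
\begin{equation}\label{e:Xo}
\dim X^o\le F\,(T_t-\text{number of first requests in slot }t).
\end{equation}
Let $s(b)$ be the levels at the start of the slot, and $\tilde s(b)$ those at the start of the next slot.

\begin{lem}\label{l:slot}
For every $\theta>0$,
\begin{equation}\label{e:rise}
\sum_{b\ \mathrm{old}}\big(\min(\tilde s(b),\theta)-\min(s(b),\theta)\big)^+\le\theta\dim X^o .
\end{equation}
Consider the Markov model with a uniform profile and $N-K\ge K/\Lambda$. Let $\psi$ have Lipschitz constant $\ell$ and satisfy $\psi(s)\le1/(s+1)$ for $s\ge0$. Then
\begin{equation}\label{e:serve}
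\E\dim X^o\ge\E\sum_{b\ \mathrm{old,\ requested}}\psi(s(b))-\frac{KF}\Lambda-\frac{\ell K^2F}{N-K}.
\end{equation}
\end{lem}
\begin{proof}
Write $X=X^o\oplus X^n$. For $\theta\le\Lambda$, the largest maximizer for the spaces $Z_\lambda+X$ contains their common subspace $X^n$. It is therefore the direct sum of $X^n$ and the largest maximizer for the spaces $Z_\lambda+X^o$. A form with a nonzero component in $X^n$ has a new leading bit. So old bits have the same levels for $Z_\lambda+X$ as for $Z_\lambda+X^o$. The next cache lies in $Z_\lambda+X$, and \eqref{e:rise} follows from Lemma~\ref{l:sub}(a),(c).

Let $E_\lambda$ be the span of the old bits requested at $\lambda$, and put $Z'_\lambda=Z_\lambda+E_\lambda$. Write $\delta'$, $Y'_\theta$ and $s'$ for the objects defined by these spaces. Decodability gives $Z'_\lambda=Z_\lambda+(Z'_\lambda\cap X^o)$. So, for every $Y$,
\[
\dim(E_\lambda\mid Z_\lambda+Y)\le\dim(Z'_\lambda\cap X^o\mid Y)\le\dim\big(Z'_\lambda\cap(X^o+Y)\big)-\dim(Z'_\lambda\cap Y).
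\]
Lemma~\ref{l:sub}(d) now gives
\begin{equation}\label{e:a}
\dim X^o\ge\int_0^\infty\sum_\lambda\dim(E_\lambda\mid Z_\lambda+Y'_{\theta+1})\frac{d\theta}{(\theta+1)^2}.
\end{equation}

Draw a fictitious request $D_0$ of $K/\Lambda$ files uniformly from the $N-K$ popular files not requested in this slot. Let $E_0$ be the span of its old bits. Given the past, $D_0,D_1,\ldots,D_\Lambda$ are exchangeable. Exchanging $D_0$ and $D_\lambda$ changes only one of the spaces $Z'$. By Lemma~\ref{l:sub}(b),
\[
\E\dim(E_\lambda\mid Z_\lambda+Y'_{\theta+1})\ge\E\dim(E_0\mid Z'_\lambda+Y'_\theta).
\]
Moreover
\[
\sum_\lambda\dim(E_0\mid Z'_\lambda+Y'_\theta)=\Lambda\dim(E_0\mid Y'_\theta)-\big[\delta'(E_0+Y'_\theta)-\delta'(Y'_\theta)\big].
\]
Every leading bit of $E_0\cap Y'_\theta$ is a bit of $E_0$ with $s'(b)\ge\theta$. So $\dim(E_0\mid Y'_\theta)$ is at least the number of bits of $E_0$ with $s'(b)<\theta$. Insert these facts into \eqref{e:a} and apply Lemma~\ref{l:sub}(d) to $E_0$. This gives
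\[
\E\dim X^o\ge\Lambda\,\E\sum_{b\in E_0}\frac1{s'(b)+1}-\frac{KF}\Lambda .
\]
By Lemma~\ref{l:sub}(a), $s'\ge s$ and $\sum_b(s'(b)-s(b))\le KF$. Given the real requests, a bit lies in $E_0$ with probability at most $K/(\Lambda(N-K))$. Hence
\[
\Lambda\,\E\sum_{b\in E_0}(s'(b)-s(b))\le\frac{K^2F}{N-K}.
\]
Now use $1/(s'+1)\ge\psi(s)-\ell(s'-s)$. The levels $s$ depend only on the past, so by exchangeability $\Lambda\E\sum_{b\in E_0}\psi(s(b))$ equals the expected sum in \eqref{e:serve}.
\end{proof}

\subsection{Converse for Linear Policies}
By \eqref{e:rise}, a good policy can almost never raise a level by a constant factor. The time for which a bit stays above a given level is then nearly a stopping time, and Lemma~\ref{l:stop} applies.

Let $e=\bar T-\nu$. We may assume $e\le\gamma\nu/\mu$, since otherwise there is nothing to prove. By \eqref{e:Xo}, the long-run average of $\E\dim X^o$ is at most $eF$. Fix $H$ and $0<u_0<u_1$. Below, $o(\nu)$ refers to the iterated limit of Theorem~\ref{t3} and is uniform over policies.

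For a bit of age $j\ge1$, put $y_j=s(b)/\mu$ and $\hat y_j=\min_{1\le i\le j}y_i$. Apply \eqref{e:serve} with $\psi(s)=1/(s+\mu^{2/3})$ and $\ell=\mu^{-4/3}$, and multiply by $\mu$. The last two terms become $o(\nu)$, and
\[
\mu\psi(s(b))=\frac1{y_j+\mu^{-1/3}}\ge\int_{u_0}^{u_1}\one\{y_j\le u\}\frac{du}{u^2}-\frac{\mu^{-1/3}}{u_0^2}.
\]
Discard the bits of age above $H$. Replacing $y_j$ by $\hat y_j$ raises the integral by at most $u_0^{-2}$ times the sum of the earlier upward steps of $\min(y_i,u_1)$. By \eqref{e:rise} with $\theta=\mu u_1$, the upward steps in one slot total at most $u_1\dim X^o$. Each is counted in at most $H$ later slots. After division by $F$, the replacement therefore changes the long-run average by at most $Hu_1u_0^{-2}e=o(\nu)$.

By Lemma~\ref{l:sub}(a), the values $\hat y_j$ in one slot sum to at most $\Lambda MF/\mu=(\nu+o(\nu))F$. Add $\gamma$ times this constraint, and group the bits by the slot $t$ of their first request. We find that $\mu e+\gamma\nu+o(\nu)$ is at least the long-run average over $t$ of
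\[
\int_{u_0}^{u_1}\frac1F\,\E\sum_{\mathrm{bits}}\sum_{j=1}^H\Big[u^{-2}\one\{A_j\ne\emptyset,\ \hat y_j\le u\}+\gamma\one\{\hat y_j>u\}\Big]du .
\]
For each $u$, apply Lemma~\ref{l:transfer} to the decisions $d_{j-1}=\one\{\hat y_j>u\}$. They are nonincreasing in $j$, so they define a stopping time, which we truncate at $H$. By Lemma~\ref{l:stop}, the integrand is at least
\[
\nu\Big[\sum_a\Delta_a\min(u^{-2},\gamma w_a)-\eta_Hu^{-2}\Big]-o(\nu).
\]
Take the limit of Theorem~\ref{t3}. Then let $H\to\infty$, and finally $u_0\to0$ and $u_1\to\infty$. Since $\int_0^\infty\min(u^{-2},\gamma w_a)\,du=2\sqrt{\gamma w_a}$, we obtain
\[
\liminf\frac{\mu e}{\nu}+\gamma\ge2\sqrt\gamma\sum_a\Delta_a\sqrt{w_a}=2\gamma .
\]
This matches \eqref{e:up}.

\subsection{The Loss of LRS}
Let $a=\lfloor\ln\mu/(2\ln(1/z))\rfloor$. In Lemma~\ref{l:acyc}, a requested bit with $s$ copies contributes on average at least $(1-s/\Lambda)/(s+1)\ge1/(s+1)-1/\Lambda$. A requested file that is not listed contributes one unit.

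Suppose that $N'\ge(a-1)\nu$. The bits of any file then have on average at most $(\mu+o(1))/(a-1)$ copies. There are $\rho K$ repeat requests per slot in the long run. By convexity, as $K\to\infty$,
\[
\bar T-\nu\ge\rho K\Big(\frac{a-1}{\mu+a-1}-\frac1\Lambda\Big)-o(K).
\]
Suppose instead that $N'<(a-1)\nu$. By (R1), with probability tending to one, more than $N'$ files were first requested in the last $a$ slots. A repeat request after a gap longer than $a$ then finds its file unlisted. Hence
\[
\bar T-\nu\ge K\rho z^a-o(K)\ge K\rho/\sqrt\mu-o(K).
\]
For large $\mu$, both bounds exceed $c_1\nu(\ln\mu)/\mu$. This proves Theorem~\ref{t3}.

\section{Slow Replacement with an Arbitrary Profile}\label{s:slow}
This section proves Theorem~\ref{t4}.

\textit{Achievability:} Use LRS with $N'=N+d$ and the placement of \cite{pue}. Requested files that are not listed are sent uncoded, which also lets the helpers store them. The other requests take time at most $\Toff(mN/N')$.

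View the popular set as $N$ positions, with each new file taking the position of the file it replaces. In each slot a position is requested with probability $\kappa$, independently of the arrivals. A repeat request finds its file unlisted only if more than $N'$ files were popular from the slot of its previous request to the slot before the present one. This needs at least $d+1$ arrivals in that interval.

Going back in time, an arrival is met before a request for the given position with probability at most
\[
\frac{(1-\kappa)p}{\kappa+(1-\kappa)p}\le\frac p{p+\kappa},
\]
and the process restarts after each arrival. So repeat requests for unlisted files cost at most $K(p/(p+\kappa))^{d+1}$ per slot. First requests cost $\nu$. This gives the upper bound in \eqref{e:slow}.

\textit{Converse:} In Lemma~\ref{l:acyc}, order the helpers by the permutation that assigns the loads. This ordering is uniform and independent of the past. A bit requested at the $i$-th helper is counted if none of the first $i$ helpers stores it. For a bit with $s$ copies, this has probability $\binom{\Lambda-s}{i}/\binom\Lambda i$.

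So $\E T_t$ is at least the mean of $\Toff(s)$ over a uniformly chosen bit of a popular file. With probability $\xi_t$ that file was never requested, and then $\Toff(s)=\Toff(0)=K$. The mean of $s$ is at most $m$. By convexity,
\[
\E T_t\ge\xi_tK+(1-\xi_t)\Toff\big(m/(1-\xi_t)\big).
\]
Letting $t\to\infty$ gives the lower bound in \eqref{e:slow}.

\textit{Proof of \eqref{e:slow2}:} Let $\Psi=\Toff+\mathcal L_1$. The Appendix shows that $s\Psi(s)$ is nondecreasing. Take $d=\lfloor2N\log_2K/K\rfloor$. Since $p/(p+\kappa)\le1/(1+\kappa)\le2^{-\kappa}$, the last term of \eqref{e:slow} is at most $1/K$. Also $\nu\le p$, and
\[
\Toff(mN/N')\le\Toff(m)+(d/N)\Psi(m).
\]
In the other direction, $\nu\ge p-1/K$ and $1-\rho\le1/K$, and
\[
\rho\,\Toff(m/\rho)\ge\rho^2\Psi(m)-\mathcal L_1\ge\Toff(m)-2\Psi(m)/K.
\]
Since $\Psi\ge1$ and $K\ge2$, \eqref{e:slow2} follows.

\textit{Proof of \eqref{e:slowlin}:} Apply \eqref{e:serve} to the tangent line $\psi(s)=2/y-(s+1)/y^2$, where $y>0$. The expected number of old requested bits tends to $\rho KF$. By Lemma~\ref{l:sub}(a), the expected sum of their levels is at most $\kappa\Lambda MF=mKF$. With $N\ge2K$ and \eqref{e:Xo}, we get
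\[
\bar T-\nu\ge\frac{2\rho K}{y}-\frac{(m+2)K}{y^2}-\frac K\Lambda .
\]
Take $y=(m+2)/\rho$. This completes the proof of Theorem~\ref{t4}.

\section{Examples}\label{s:ex}
\noindent\textit{Example 1: $\Lambda=2$, $N=3K$, $p=3K/4$ and a uniform profile.}

Here $z=\rho=1/2$, $\nu=K/2$, $f(a)=2^{-a-1}$ and $\sigma(a)=1/2+2^{-a}$. At the price $x=1/20$, equations \eqref{e:V} and \eqref{e:Q} are solved by
\[
\big(Q(0),Q(1),Q(2)\big)=\tfrac1{560}(873,457,313).
\]
After a request, the timer rule keeps a second copy, if there is one, for one slot. It keeps the last copy for three slots. Its occupancy is $183/28$ and its cost is $69/56$. Hence $T^*/K\to69/112$ when $M/K\to183/112$.

\medskip
\noindent\textit{Example 2: $K=30$ dedicated caches, $N=1000$, $M=250$ and $p=0.1$.}

These parameters are used in \cite{pmn}, where simulation of coded LRS gave $3.6$. The bounds of \cite{pmn}, whose converse allows arbitrary caches, give the interval from about $0.25$ to $12$. For uncoded prefetching, \eqref{e:slow} with $d=30$ gives $2.73\le T^*\le2.87$.

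\section{Conclusion}
For symmetric shared caches with many users and regular requests, online coded caching with uncoded prefetching reduces to managing the copies of one file. In the Markov model, LRS is asymptotically optimal for dedicated caches holding a fixed fraction of the popular files when replacement is slow. With shared caches and fast replacement, the copies of a file should be evicted in stages. When files have many copies and there are many more caches, no linear coding of the caches improves the leading term of the traffic beyond first requests.

We have not determined the optimum for nonlinear coded caches, for linear caches at a fixed number of copies, or for fast replacement with unequal loads.

\section*{Appendix}
\subsection{Proof of Lemma~\ref{l:reg}}
Use the positions of Section~\ref{s:slow}. In each slot a position is requested with probability $\kappa$, at a uniform helper. Between slots it is refilled with probability $\varepsilon$. These events are independent over time. This gives the stated law $P$, and $\E n_t(h)=K\xi_tP(h)\to\nu P(h)$.

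Over a fixed window of slots, the joint law of the events at two positions is within $O(1/N)$ of the product law. So the number of positions with any given pattern in the window has variance $O(N)$. Whether a position contributes to $n_t(h)$ is decided by a fixed window that starts $k$ slots before $t$, unless the position was neither requested nor refilled during those $k$ slots. That exception has probability $z^k$. Letting $N\to\infty$ and then $k\to\infty$ gives (R1), with $c_0=1/(1-\rho)$.

Two files with the same age and trace were last requested in the same slot, so both were popular then. Exchanging their names from that slot onward preserves the law of the process and the requests observed since. This gives (R2).

A requested file of age above $H$ has survived at least $H$ replacement steps. So (R3) holds with $\eta_H=(1-\varepsilon)^H/(1-\rho)$.

\subsection{Monotonicity of $s\Psi(s)$}
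Put $\mathcal L_{\Lambda+1}=0$. At integers $0\le s\le\Lambda$, we have $\Psi=\sum_j(\mathcal L_j-\mathcal L_{j+1})\Psi_j$, where $\Psi_j(s)=\sum_{i=0}^j\binom{\Lambda-i}{s}/\binom\Lambda s$. The hockey stick identity gives
\[
(s+1)\Psi_j(s)=\Lambda+1-(\Lambda-j-s)\binom{\Lambda-j}{s}\Big/\binom\Lambda s ,
\]
which is nondecreasing in $s$. Hence $(s+1)(\Psi(s)-\Psi(s+1))\le\Psi(s+1)$ for $s<\Lambda$. On $[s,s+1]$, the derivative of $y\Psi(y)$ is therefore at least $\Psi(s+1)-(s+1)(\Psi(s)-\Psi(s+1))\ge0$. For $y\ge\Lambda$, $\Psi(y)$ is constant.

\end{document}
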